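\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Prob}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cP}{{\mathcal P}}

\title{One Gradient per Data Point:\\ Variance Reduction with Neighbors is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction corrects a stochastic gradient with another gradient of the same data point. A stream that yields one gradient per point offers no such correction, but one can borrow it from a neighboring point, as proposed by Hofmann, Lucchi, Lacoste-Julien and McWilliams. Large neighborhoods keep the borrowed gradients recent, and small ones keep them accurate. We ask whether a better algorithm could escape this conflict. For smooth nonconvex losses whose gradients are Lipschitz in $p$-dimensional data, we prove that none can: finding an $\epsilon$-stationary point takes $\epsilon^{-(4p+6)/(p+3)}$ data points, up to logarithmic factors. The lower bound covers all randomized algorithms. The original sharing rule attains it on uniform data, and for $p\ge2$ a nearest-neighbor variant attains it for every unknown distribution. In particular, the $\epsilon^{-3}$ rate of SPIDER can be reached with one gradient per point exactly when $p\le 3$.
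\end{abstract}

\section{Introduction}

We study the minimization of an expected loss from a stream of independent data points $z\sim\cP$ in the cube $[0,1)^p$, equipped with the maximum norm $|\cdot|$. The losses $f_z:\R^d\to\R$ need not be convex. We assume
\begin{align}
f(w):=\E f_z(w),\qquad f(0)-\inf f\le\Delta,\qquad
\|f'_z(w)-f'_{\tilde z}(\tilde w)\|\le L\|w-\tilde w\|+G|z-\tilde z|,
\label{eq:problem}
\end{align}
and look for a point with $\|f'(w)\|\le\epsilon$. The parameter dimension $d$ is arbitrary. Throughout, $\epsilon\le G\le\sqrt{L\Delta}$, and $c,C$ denote positive constants that depend only on $p$. Stochastic gradient descent (SGD) solves the problem with $O(L\Delta G^2/\epsilon^4)$ data points \cite{ghadimi}. SPIDER \cite{fang} needs only $O(L\Delta G/\epsilon^3)$, but it differentiates the same loss at two parameter vectors.

Hofmann et al.~\cite{hofmann} modified SAGA \cite{saga} so that each computed gradient is written into the memory of nearby data points. For strongly convex finite sums they identified a trade-off between the freshness and the accuracy of this memory, and they pointed to streams as a possible application. Regularity in the data has since been exploited through clusters \cite{clusters}, local polynomials \cite{jadbabaie}, nearest-neighbor weights on past gradients \cite{csg}, and least-squares control variates \cite{nobile}. A recent development of \cite{csg} comes with a matching lower bound on its problem class, where the optimal exponent is that of numerical integration \cite{reuse}. We know of no lower bound that captures the aging of stored gradients. Copying is a crude way to use them, so it is natural to ask: \emph{does the trade-off between freshness and accuracy come from the copying rule, or does it bind every algorithm?}

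Strong convexity obscures this question. There the iterates settle down, and the rates in \cite{nobile} are governed by approximation at the minimizer. On a nonconvex problem the iterates may travel during the whole run, so age has a lasting price. We show that the number of data points needed is then, up to logarithmic factors,
\begin{align}
N^*:=\frac{L\Delta}{\epsilon^2}\Big(\frac G\epsilon\Big)^{\frac{2p}{p+3}} .
\label{eq:nstar}
\end{align}
Our contributions are the following. First, the sharing rule of \cite{hofmann} succeeds with $O(N^*)$ uniformly distributed points once its neighborhoods have the right size. Second, for $p\ge2$ the same bound can be achieved without any knowledge of $\cP$. Third, and mainly, no algorithm that takes one gradient per point improves on $N^*$ by more than a polylogarithmic factor, even with unlimited memory and full knowledge of $\cP$. Fourth, the lower bound also holds for finite data sets under i.i.d.\ index sampling, which is the sampling model of \cite{hofmann}.

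\section{Shared Memory on a Stream}

\subsection{Algorithms}

\paragraph{Streaming Algorithms} We restrict only the access to the losses.

\begin{definition}\label{def:stream}
A streaming algorithm with budget $N$ runs for $N$ rounds. In each round it sees a new independent point $z\sim\cP$, then chooses one parameter $w$, and receives $f_z(w)$ and $f_z'(w)$. Its choices and its final output $\hat w$ may be arbitrary measurable functions of everything seen so far and of a random seed. It succeeds if $\|f'(\hat w)\|\le\epsilon$.
\end{definition}

Our two algorithms use less than this allows. They ignore function values and choose $w$ before seeing $z$. Starting from $w_0=0$, they perform $T$ updates
\begin{align}
w_{t+1}=w_t-\gamma g_t,\qquad g_t=f'_{z_t}(w_t)-\beta(z_t)+\bar\beta,\qquad \gamma=\frac1{8Lk^{2/3}},
\label{eq:update}
\end{align}
and return $w_t$ for a uniformly random $t<T$. The memory $\beta$ is a function on the data space that is built from $k$ stored gradients.

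\paragraph{Shared SAGA} Split the cube into $k=2^{jp}$ congruent half-open cells. The memory is constant on each cell, and $\bar\beta$ is the average of its $k$ values. All cells are initialized with the gradient at $w_0$ of a single data point. After update $t$, the value on the cell of $z_t$ is overwritten by $f'_{z_t}(w_t)$. On a data set of $n$ points with $q=n/k$ points per cell, this is the shared-memory update of \cite[Section 3.2]{hofmann}, with the cells as neighborhoods.

\paragraph{Nearest-Neighbor SVRG} When $\cP$ is unknown, we let the data define the cells and work in epochs, as in SVRG \cite{svrg}. An epoch that starts at $\tilde w$ draws $k$ points, called sites, and stores their gradients at $\tilde w$. It sets $\beta(z)=f'_{\pi(z)}(\tilde w)$, where $\pi(z)$ is the site nearest to $z$, and performs $k$ updates on new points. The vector $\bar\beta$ is the average of $\beta$ over a reference sample, whose gradients are not needed. If $k\ge G^2/\epsilon^2$, every epoch draws $k$ new reference points. Otherwise a single reference sample of size $n_0$, specified in the Appendix, serves the whole run. Sites and reference points count toward the budget.

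\subsection{Analysis}

\paragraph{Age and Distance} A stored gradient was computed at the wrong parameter and at the wrong data point. Suppose $\beta(z)=f'_{\tilde z}(\tilde w)$. Then Eq.~\eqref{eq:problem} separates the two errors:
\begin{align}
\|f_z'(w)-\beta(z)\|^2\le 2L^2\|w-\tilde w\|^2+2G^2|z-\tilde z|^2 .
\label{eq:split}
\end{align}
We treat the first error as in the nonconvex analyses of SVRG and SAGA \cite{hazan,reddi1,reddi2}, which are also the origin of the factor $k^{2/3}$ in the step size. Write $\E_t$ for the expectation over $z_t$ given the past, and put
\[
\bar g_t:=\E_tg_t,\qquad \Sigma_1:=\sum_{t<T}\E\|\bar g_t\|^2,\qquad \Sigma_2:=\sum_{t<T}\E\|g_t-\bar g_t\|^2 .
\]

\begin{lemma}\label{lem:descent}
Suppose that the iterates \eqref{eq:update} satisfy, for some numbers $V,\delta,b\ge0$,
\begin{align}
\Sigma_2\le 2L^2V+2TG^2\delta^2,\qquad
V\le 28k^2\gamma^2\Sigma_1+12k\gamma^2\Sigma_2,\qquad
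\sum_{t<T}\E\|\bar g_t-f'(w_t)\|^2\le Tb^2 .
\label{eq:conditions}
\end{align}
Then
\[
\E\|f'(\hat w)\|^2\le \frac{16L\Delta k^{2/3}}T+\frac{G^2\delta^2}{2k^{2/3}}+b^2 .
\]
\end{lemma}
Here $V$ measures the total staleness of the memory, $\delta$ the distance to the neighbor, and $b$ the bias. The Appendix contains the proofs of this and all later statements.

\paragraph{Convergence} We first apply the lemma to the original sharing rule.

\begin{theorem}\label{thm:saga}
If every cell has probability $1/k$, then Shared SAGA satisfies
\[
\E\|f'(\hat w)\|^2\le\frac{16L\Delta k^{2/3}}T+\frac{G^2}{2k^{2/3}}\Big(k^{-2/p}+\frac kT\Big).
\]
\end{theorem}

The first term favors few cells, which are refreshed often. The second favors many cells, which are small. To balance them, we let $j$ be the smallest integer with $2^j\ge(G/\epsilon)^{3/(p+3)}$. Then $k=2^{jp}$ obeys
\begin{align}
G^2k^{-2/p-2/3}\le\epsilon^2,\qquad k^{2/3}\le C(G/\epsilon)^{2p/(p+3)} .
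\label{eq:k}
\end{align}

\begin{corollary}\label{cor:saga}
With this $k$ and equally likely cells, Shared SAGA achieves $\E\|f'(\hat w)\|^2\le\epsilon^2$ with at most $CN^*$ data points.
\end{corollary}

\paragraph{Unknown Distributions} An estimated mean $\bar\beta$ biases the updates. In low dimension, estimating it from new points in every epoch would exceed the budget. Reusing the reference sample makes the iterates depend on it, so we control the bias uniformly over all Lipschitz gradient fields.

\begin{theorem}\label{thm:svrg}
Let $p\ge2$ and choose $k$ as in Eq.~\eqref{eq:k}. For every distribution $\cP$ on $[0,1)^p$, Nearest-Neighbor SVRG achieves $\E\|f'(\hat w)\|^2\le4\epsilon^2$ with at most $CN^*$ data points. Its parameters do not depend on $\cP$.
\end{theorem}

\section{Limits of Sharing}

\subsection{Construction}

We work in units where the target is $\|f'\|\le1$ and the data space has side $\Lambda$. The intuition is as follows. The algorithm must discover $M$ hidden directions in order. Each is announced by a signal of size one, covered by noise of size $r$. Averaging the noise away costs $r^2$ points per direction. The alternative is to learn the noise, which takes $(\Lambda/r)^p$ points because it is Lipschitz in the data. If the noise is renewed after every $r$ directions, the two costs agree when $r^3=(\Lambda/r)^p$. This gives the exponent in Eq.~\eqref{eq:nstar}.

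Gated chains and the map $\rho$ below come from Carmon et al.~\cite{carmon} and their stochastic version \cite{arjevani}. Chains whose block directions are weakly revealed by each sample were used by Peng et al.~\cite{peng}. Our setting raises two further difficulties. First, advancing $r$ links along orthogonal directions covers a distance of only $\sqrt r$, which is too little for smooth noise of size $r$ to be renewed. We therefore add a \emph{clock}, a coordinate that advances by one with each link, and we route all signals through the same few coordinates. Second, gradients are observed exactly, so two very close data points could cancel the noise. We prevent this with noise at all scales below $r$.

Fix $\ell\ge1$, an integer $M\ge4$, and powers of two $r,\Lambda\ge1$ such that
\begin{align}
16r\le\Lambda,\qquad r^{p+3}\le\Lambda^p,\qquad M,\Lambda\le e^{\ell}.
\label{eq:parameters}
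\end{align}
Let $D=\lceil C_1\ell\rceil$ for a sufficiently large absolute constant $C_1$.

\paragraph{Objective} The parameter is $w=(\tau,a,y,x_1,\dots,x_M)$, with clock $\tau\in\R$ and all other blocks in $\R^D$. Draw independent uniform unit vectors $u_1,\dots,u_M\in\R^D$. With $\rho(x):=x/\sqrt{1+\|x\|^2}$, define the scores
\[
X_m:=\langle u_m,\rho(x_m)\rangle,\qquad A_m:=\langle u_m,\rho(a)\rangle,\qquad Y_m:=\langle u_m,\rho(y)\rangle,\qquad X_0:=A_0:=1 .
\]
Fix four smooth functions on $\R$:
\begin{itemize}
\item $h_0$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
\item $h$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$;
\item $\chi$ has values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$;
\item $\Psi$ is even and convex, with $\Psi(0)=0$ and $\Psi'=1$ on $[\frac14,\infty)$.
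\end{itemize}
Put $R(\tau):=1+\Psi(\tau)-\Psi(\tau-1)\in[0,2]$, $\lambda_1:=12^4$ and $\lambda_2:=6\lambda_1\|\chi'\|_\infty+2$. The objective is
\begin{align}
H(w):={}&\frac12\Big(\|a\|^2+\|y\|^2+\sum_{m=1}^M\|x_m\|^2\Big)+\lambda_2\Psi(\tau-1)\nonumber\\
&-\sum_{m=1}^M\Big[\lambda_2h(X_m)R(\tau-m)+\lambda_1h_0(X_m)(2+X_m+X_{m-1})+\lambda_1\chi(\tau-m)W_m\Big],
\label{eq:H}\\
W_m:={}&h(X_{m-1})(1+A_{m-1})+h(A_{m-1})(1+Y_m)+h(Y_m)(1+X_m)\in[0,6].\nonumber
\end{align}
The terms with $\lambda_2$ draw the clock to the first unsolved link $m$. There $W_m$ acts as a relay. The solved block $x_{m-1}$ aligns $a$ with $u_{m-1}$, this aligns $y$ with $u_m$, and that in turn solves $x_m$.

\begin{lemma}\label{lem:chain}
The gradient $H'$ is $C$-Lipschitz, and $H(0)-\inf H\le CM$. Every $w$ with $\|H'(w)\|\le1$ has $X_M\ge\frac34$.
\end{lemma}

\paragraph{Noise} The data live on the torus $(\R/\Lambda\Z)^p$ with the maximum distance. Their law may be any distribution that is invariant under integer translations. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $(-2,2)$. Set
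\[
\psi(z):=\big(\phi(z^{(1)})-\phi(z^{(1)}-4)\big)\prod_{i=2}^p\phi(z^{(i)}),
\]
which equals $1$ for $|z|\le1$ and $0$ for $|z|\ge6$. For each scale $s\in S:=\{1,2,4,\dots,r\}$, each $\hat\tau\in s\Z\cap[0,M+s]$ and each point $\hat z$ of $s\Z^p$ on the torus, we form the \emph{bump}
\begin{align}
s^2\,\phi\Big(\frac{\tau-\hat\tau}s\Big)\,\psi\Big(\frac{z-\hat z}s\Big)
\Big\langle \xi_{s,\hat\tau,\hat z},\ \Big(1,\ \frac{\tau-\hat\tau}s,\ \rho(a/s),\ \rho(y/s)\Big)\Big\rangle .
\label{eq:bump}
\end{align}
It is well defined on the torus because $6s<\Lambda/2$. The coefficients $\xi_{s,\hat\tau,\hat z}\in\R^{2D+2}$ are independent standard Gaussian vectors, drawn once before the stream starts. The loss $F_z(w)$ is $H(w)$ plus the sum of all bumps.

\begin{lemma}\label{lem:noise}
For every realization, $\E_zF_z=H$. There is a constant $C_2\ge1$, depending only on $p$, such that with probability at least $\frac34$, for all $w,\tilde w,z,\tilde z$,
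\[
\|F'_z(w)-F'_{\tilde z}(\tilde w)\|\le B\big(\|w-\tilde w\|+|z-\tilde z|\big),\qquad B:=C_2\ell^{3/2}.
\]
\end{lemma}

\subsection{Analysis}

\paragraph{Phases} Run a streaming algorithm on $F$. Let $z_t$ and $\tau_t$ be the data point and the queried clock value in round $t\in\{1,\dots,N\}$, and regard the output as query $N+1$. A query \emph{hits} $m$ if $\max\{X_m,A_m,Y_m\}>\frac14$. Let $t_m$ be the first query that hits some index in $\{m,\dots,M\}$, with $t_m=\infty$ if there is none, and let $t_0:=0$. Phase $m$ is the set of rounds
\[
I_m:=\{1\le t\le N:\ t_{m-1}\le t<t_m\}.
\]
For any set $I$ of rounds, we measure its usefulness for link $m$ by
\begin{align}
Z_m(I):=\frac{|I|}{r^2}+\sum_{s\in S}\frac1{s^2}\,
\#\big\{(t',t):\ t'<t,\ t\in I,\ |\tau_{t'}-m|\le9s,\ |z_t-z_{t'}|\le8s\big\}.
\label{eq:Z}
\end{align}
The first term accounts for averaging. The second counts stored gradients that are both fresh and near, at every scale. The next lemma shows that these are the only ways to make progress.

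\begin{lemma}\label{lem:mask}
If $N\le Mr^2$, then $\Prob\{t_m\le N+1,\ Z_m(I_m)<1\}\le\frac1{8M}$ for every $m$.
\end{lemma}

The algorithm chooses the clock values, but it cannot choose the data. As a result, it cannot make $Z_m$ large for most links.

\begin{lemma}\label{lem:crowd}
If $N\le cMr^2\ell^{-3/2}$, then $\Prob\{t_M\le N+1\}\le\frac14$.
\end{lemma}

\paragraph{Lower Bound} Rescaling the construction gives our main result.

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $\ell:=\log(e+L\Delta/\epsilon^2)$ and $\epsilon\le cG\ell^{-3/2}$. Let $\cP$ be uniform on $[0,1)^p$, or on the $n$-point grid $n^{-1/p}\Z^p\cap[0,1)^p$, where $n^{1/p}\ge G/\epsilon$ is a power of two. For every streaming algorithm with budget
\[
N\le c\,\frac{N^*}{\ell^6}
\]
there is an instance of \eqref{eq:problem}, with $d\le CL\Delta/\epsilon^2$, on which it succeeds with probability at most $\frac13$.
\end{theorem}

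\begin{corollary}\label{cor:main}
Fix $p,L,\Delta,G$. As $\epsilon\to0$, the smallest budget that guarantees success with probability $\frac12$ is
\[
\tilde\Theta\big(\epsilon^{-(4p+6)/(p+3)}\big).
\]
For $p\ge1$ this holds for each distribution in Theorem~\ref{thm:lower}, and Shared SAGA attains it. For $p\ge2$ it also holds in the worst case over unknown distributions.
\end{corollary}

The following table lists the exponent of $1/\epsilon$. For comparison, its second row gives the cost of estimating the gradient anew in each of $\epsilon^{-2}$ descent steps, at the optimal Monte Carlo rate for Lipschitz integrands \cite{bakhvalov}.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & general $p$ & $p=1$ & $p=2$ & $p=3$ & $p=4$ & $p=6$\\
\midrule
SGD & $4$ & $4$ & $4$ & $4$ & $4$ & $4$\\
Integration in each step & $2+\frac{2p}{p+2}$ & $8/3$ & $3$ & $16/5$ & $10/3$ & $7/2$\\[2pt]
Shared memory (optimal) & $2+\frac{2p}{p+3}$ & $5/2$ & $14/5$ & $3$ & $22/7$ & $10/3$\\
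\bottomrule
\end{tabular}
\end{center}

The optimal exponent is at most $3$ exactly when $p\le3$. Arjevani et al.~\cite{arjevani} asked whether the rate $\epsilon^{-3}$ requires more than one query per sample. For data that are visible and enter the gradient in a Lipschitz way, the answer thus changes between dimensions three and four.

The result also bears on the factor $k^{2/3}$. For finite sums of $k$ terms, this factor in the rates of SAGA and SVRG is suboptimal, since SPIDER reduces it to the optimal $k^{1/2}$ \cite{fang,peng}. Under Definition~\ref{def:stream}, with the cells of Eq.~\eqref{eq:k} in the role of the terms, it is the best possible up to logarithms. On the grids of Theorem~\ref{thm:lower}, the optimal rate is attained with neighborhoods of size $q\asymp n(\epsilon/G)^{3p/(p+3)}$.

\section{Conclusion}

We have determined, up to logarithmic factors, how many data points are needed to find a stationary point when each point yields one gradient and the gradients are Lipschitz in the data. The answer is the one obtained by balancing freshness against accuracy in the sharing rule of Hofmann et al. In the worst case, no interpolation, momentum or recursive estimate improves its exponent.

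The hard instances are nonconvex and have large parameter dimension. The lower bound does not cover algorithms that choose their data points or postpone their evaluation. We leave open the logarithmic gap, arbitrary distributions for $p=1$, and losses with higher-order smoothness in the data.

\appendix
\section{Appendix}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Over a finite horizon the iterates are bounded, so all expectations are finite. The first two conditions give
\[
\Sigma_2\le56(L\gamma k)^2\Sigma_1+24(L\gamma)^2k\,\Sigma_2+2TG^2\delta^2 .
\]
Since $24(L\gamma)^2k\le\frac12$, it follows that $\Sigma_2\le112(L\gamma k)^2\Sigma_1+4TG^2\delta^2$. By smoothness,
\[
\E_tf(w_{t+1})\le f(w_t)-\frac\gamma2\big(\|f'(w_t)\|^2+\|\bar g_t\|^2-\|\bar g_t-f'(w_t)\|^2\big)+\frac{L\gamma^2}2\E_t\|g_t\|^2 .
\]
Summing over $t$, and using $L\gamma\le\frac18$ and $(L\gamma)^3k^2=\frac1{512}$, we obtain
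\begin{align*}
\sum_{t<T}\E\|f'(w_t)\|^2&\le\frac{2\Delta}\gamma+Tb^2-\Sigma_1+L\gamma(\Sigma_1+\Sigma_2)\\
&\le\frac{2\Delta}\gamma+Tb^2-\Big(1-\frac18-\frac{112}{512}\Big)\Sigma_1+4L\gamma TG^2\delta^2 .
\end{align*}
Drop the term with $\Sigma_1$ and divide by $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saga}]
The cells are equally likely, so $\bar g_t=f'(w_t)$ and $b=0$. Let $\tilde w_i$ be the parameter at which the current entry of cell $i$ was computed. Put $V_t:=\frac1k\sum_i\|w_t-\tilde w_i\|^2$ and $V:=\sum_{t<T}\E V_t$.

The entry used in update $t$ comes from a data point within $k^{-1/p}$ of $z_t$, unless the cell of $z_t$ has not been visited yet. That exception has probability $(1-1/k)^t$, and then the distance is at most one. Bounding the variance of $g_t$ by the second moment of $f'_{z_t}(w_t)-\beta(z_t)$ and using Eq.~\eqref{eq:split}, we get the first condition in \eqref{eq:conditions} with $\delta^2=k^{-2/p}+k/T$.

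If $z_t$ falls in cell $i_t$, then
\[
kV_{t+1}=\sum_i\|w_{t+1}-\tilde w_i\|^2-\|w_{t+1}-\tilde w_{i_t}\|^2+\gamma^2\|g_t\|^2 .
\]
We bound the first two terms using
\begin{align*}
\E_t\|w_{t+1}-\tilde w_i\|^2&\le\big(1+\tfrac1{4k}\big)\|w_t-\tilde w_i\|^2+4k\gamma^2\|\bar g_t\|^2+\gamma^2\E_t\|g_t\|^2,\\
\|w_{t+1}-\tilde w_{i_t}\|^2&\ge\tfrac12\|w_t-\tilde w_{i_t}\|^2-\gamma^2\|g_t\|^2 .
\end{align*}
As $i_t$ is uniform, this yields
\[
\E_tV_{t+1}\le\big(1-\tfrac1{4k}\big)V_t+7k\gamma^2\|\bar g_t\|^2+3\gamma^2\E_t\|g_t-\bar g_t\|^2 .
\]
Summing with $V_0=0$ gives the second condition, and Lemma~\ref{lem:descent} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:saga}]
By Eq.~\eqref{eq:k} and $G^2\le L\Delta$, the bound in Theorem~\ref{thm:saga} is at most $\epsilon^2/2+17L\Delta k^{2/3}/T$. Take $T=\lceil34L\Delta k^{2/3}/\epsilon^2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
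We verify the conditions of Lemma~\ref{lem:descent}.

\emph{Age.} Let $V:=\sum_{t<T}\E\|w_t-\tilde w\|^2$, where $\tilde w$ is the start of the epoch containing $t$. Split each step into its conditional mean and a martingale difference. With sums over the updates $i$ of that epoch,
\[
\E\|w_t-\tilde w\|^2\le2\gamma^2k\sum_i\E\|\bar g_i\|^2+2\gamma^2\sum_i\E\|g_i-\bar g_i\|^2 .
\]
Hence $V\le2k^2\gamma^2\Sigma_1+2k\gamma^2\Sigma_2$.

\emph{Distance.} We use a standard packing argument \cite{biau}. Among $k+1$ independent points from $\cP$, let $r_i$ be the distance from point $i$ to the nearest other point. The open cubes of side $r_i$ centered at these points are disjoint and lie in $[-\frac12,\frac32]^p$, so $\sum_ir_i^p\le2^p$. Exchangeability and Jensen's inequality, with $p\ge2$, give $\E|z-\pi(z)|^2\le4k^{-2/p}$. By Eq.~\eqref{eq:split} we may take $\delta^2=4k^{-2/p}$.

\emph{Bias.} We have $\bar g_t-f'(w_t)=\bar\beta-\int\beta\,d\cP$. The values of $\beta$ lie in a set of diameter at most $G$. If $k\ge G^2/\epsilon^2$, a new reference sample therefore has mean squared error at most $G^2/k\le\epsilon^2$.

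Now let $k<G^2/\epsilon^2$. We use the multiscale partition argument of \cite{dudley}. Fix the sites of an epoch, which are independent of the reference sample. Let $\nu$ be the image under $\pi$ of the empirical reference measure minus the image of $\cP$. It is a signed measure of total mass zero on at most $k$ sites. For a partition $\mathcal Q$ of the cube, put $|\nu|_{\mathcal Q}:=\sum_{Q\in\mathcal Q}|\nu(Q)|$. By Cauchy--Schwarz and the binomial variance formula, $\E|\nu|^2_{\mathcal Q}\le|\mathcal Q|/n_0$.

Let $\mathcal Q_i$ be the partition into dyadic cubes of side $2^{-i}$, and let $\mathcal Q_*$ be a partition into at most $k$ parts that separates the distinct sites. Telescope the $G$-Lipschitz map $z\mapsto f'_z(\tilde w)$ along the centers of the dyadic cubes containing $z$. For all $\tilde w$ simultaneously, this gives
\[
\Big\|\int f_z'(\tilde w)\,d\nu(z)\Big\|\le G\Big(\sum_{i=1}^j2^{-i}|\nu|_{\mathcal Q_i}+2^{-j}|\nu|_{\mathcal Q_*}\Big).
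\]
The left side is the norm of the bias. By Minkowski's inequality its root mean square is at most $\Gamma Gk^{1/2-1/p}/\sqrt{n_0}$, where $\Gamma:=1+\sum_{i=1}^j2^{(i-j)(p/2-1)}$. We choose
\[
n_0:=\lceil\Gamma^2G^2k^{1-2/p}/\epsilon^2\rceil\le\lceil\Gamma^2k^{5/3}\rceil ,
\]
so that $b=\epsilon$ is admissible in this case too. For $p\ge3$ we have $\Gamma\le5$. For $p=2$ we have $\Gamma=j+1$ and $k\le4(G/\epsilon)^{6/5}$. Either way $\Gamma^2k\le CG^2/\epsilon^2\le CL\Delta/\epsilon^2$, and hence $n_0\le CN^*$.

Finally, let $T$ be the smallest multiple of $k$ that is at least $16L\Delta k^{2/3}/\epsilon^2$. Then $T\le CN^*$, because $k^{1/3}\le CG/\epsilon\le CL\Delta/\epsilon^2$. Lemma~\ref{lem:descent} and Eq.~\eqref{eq:k} give the error bound $\epsilon^2+2\epsilon^2+\epsilon^2$. The algorithm uses $3T$ points in the first case and $2T+n_0$ in the second.
\end{proof}

\subsection{Lower Bound}

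We write $J(x)$ for the Jacobian of $\rho$. With $\omega=\sqrt{1+\|x\|^2}$, it has eigenvalue $\omega^{-3}$ along $x$ and $\omega^{-1}$ on the orthogonal complement. In particular,
\begin{align}
J(x)^{-1}x=\omega^3x,\qquad\|J(x)^{-1}\|=\omega^3,\qquad\|J(x/s)^{-1}J(x)\|\le1\quad\text{for }s\ge1 .
\label{eq:J}
\end{align}
The map $\rho$ and its first two derivatives are bounded in operator norm, independently of $D$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Each bracket in Eq.~\eqref{eq:H} lies in $[0,2\lambda_2+10\lambda_1]$ and has a bounded Hessian. The first fact bounds $H(0)-\inf H$. Since $R'$ vanishes outside $(-\frac14,\frac54)$, near any given point only $O(1)$ brackets depend on $(\tau,a,y)$. Every other bracket depends only on $(x_{m-1},x_m)$, and those with $m$ of equal parity involve disjoint blocks. Thus $\|H''\|\le C$.

For the last claim we first show that, for a unit vector $u$,
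\begin{align}
\lambda\ge\lambda_1\ \text{ and }\ \|x-\lambda J(x)u\|\le1\quad\Longrightarrow\quad\langle u,\rho(x)\rangle\ge\tfrac34 .
\label{eq:align}
\end{align}
Multiplying by $\omega^{-3}J(x)^{-1}$ gives $\|x-\lambda\omega^{-3}u\|\le1$. Hence $\lambda\le\omega^3(1+\|x\|)\le(1+\|x\|)^4$, so $\|x\|\ge11$. Also $\langle u,x\rangle\ge\lambda\omega^{-3}-1\ge\|x\|-2$. Therefore $\langle u,\rho(x)\rangle\ge(\|x\|-2)/(\|x\|+1)\ge\frac34$.

Now let $\|H'(w)\|\le1$. Every bracket is nondecreasing in every score. The gradient of $H$ in $x_m$ therefore has the form $x_m-\lambda J(x_m)u_m$ with
\begin{align}
\lambda\ge\lambda_1\big[h_0(X_m)+h_0(X_{m+1})+\chi(\tau-m)h(Y_m)\big],
\label{eq:pull}
\end{align}
where the middle term is absent for $m=M$. Let $m^*\in\{0,\dots,M\}$ be the largest index with $X_{m^*}\ge\frac12$. By Eqs.~\eqref{eq:align} and \eqref{eq:pull} and downward induction, $X_m\ge\frac34$ for all $m\le m^*$. So $h(X_m)$ is one for $m\le m^*$ and zero for $m>m^*$. The clock derivative then telescopes:
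\[
\partial_\tau H=\lambda_2\Psi'(\tau-m^*-1)-\lambda_1\sum_m\chi'(\tau-m)W_m .
\]
At most one term of the sum is nonzero, so the second part has absolute value at most $\lambda_2-2$. Since $|\partial_\tau H|\le1$, we must have $|\tau-m^*-1|<\frac14$.

Suppose that $m:=m^*+1\le M$. Then $\chi(\tau-m)=1$, and all other factors $\chi(\tau-i)$ vanish. As $h(X_{m-1})=1$, applying \eqref{eq:align} to the gradient in $a$ gives $A_{m-1}\ge\frac34$. For $m=1$ this holds by definition. Applying \eqref{eq:align} to the gradient in $y$ now gives $Y_m\ge\frac34$. Then Eqs.~\eqref{eq:align} and \eqref{eq:pull} give $X_m\ge\frac34$, contradicting the choice of $m^*$. Hence $m^*=M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
As a function of $z$, each bump is the difference of two functions that are translates by the integer $4s$ in the first coordinate. Its mean is therefore zero. There are at most $e^{C\ell}$ bumps and $D\le C\ell$. By Gaussian concentration and a union bound, all coefficient vectors have norm at most $C\sqrt\ell$ with probability at least $\frac34$.

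Because of the factor $s^2$, the second derivative of a bump in $(w,z)$ is at most $C$ times the norm of its coefficient, whatever the scale. Each point lies in the support of at most $C$ bumps per scale, and $|S|\le C\ell$. Summing these bounds and adding the one for $H$ proves the claim.
\end{proof}

For Lemma~\ref{lem:mask} we need a form of the Gaussian change of measure in which the shift may depend on the observations.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector and $\theta\in\{0,1\}$. A deterministic procedure makes a bounded number of measurements. In step $i$ it selects a vector $e_i$ and a number $\alpha_i$ based on the earlier outcomes, and observes $o_i=\langle e_i,\xi\rangle+\theta\alpha_i$. Let $\mathcal E$ be a measurable set of outcome sequences. Suppose that for each of them there is a vector $\eta$ with $\|\eta\|^2\le C_0$ and $\langle e_i,\eta\rangle=\alpha_i$ for all $i$. Then $\Prob_1(\mathcal E)\le e^{C_0/2}\,\Prob_0(\mathcal E)^{1/2}$.
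\end{lemma}

\begin{proof}
Stop the procedure just before any measurement whose constraint would rule out the existence of such an $\eta$. This decision uses only earlier outcomes, and it does not affect $\mathcal E$. If $e_i$ is a linear combination of earlier vectors, then $\alpha_i$ and $o_i$ are the same combination of their predecessors, for both values of $\theta$. Such a measurement can be omitted. By subtracting earlier measurements and rescaling, we may assume that the remaining $e_i$ are orthonormal.

Bessel's inequality now gives $\sum_i\alpha_i^2\le C_0$. Given the past, $o_i$ is normal with mean $\theta\alpha_i$ and variance one. The likelihood ratio is thus $\exp\sum_i(\alpha_io_i-\alpha_i^2/2)$. Its square is at most $e^{C_0}\exp\sum_i(2\alpha_io_i-2\alpha_i^2)$, and the last exponential has mean one under $\Prob_0$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
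\emph{Isolating the signal.} Consider a query that hits no index $i\ge m$. There the gates $h_0(X_i)$, $h(X_i)$, $h(A_i)$ and $h(Y_i)$ vanish for all $i\ge m$, together with their gradients. By Eq.~\eqref{eq:H}, the value and gradient of $H$ at this query are those of $H^0+\sigma$, where $H^0$ is a function that does not involve $u_m,\dots,u_M$, and
\[
\sigma(w):=-\lambda_1\chi(\tau-m)\,h(A_{m-1})\,Y_m .
\]
For $\theta\in\{0,1\}$, let $\Prob_\theta$ describe the run in which $H$ is replaced by $H^0+\theta\sigma$ and which stops when query $t_m$ has been chosen, before it is answered. For $\theta=1$ this coincides with the true run up to that moment. It therefore suffices to bound $\Prob_1(\mathcal E)$ for $\mathcal E:=\{t_m\le N+1,\ Z_m(I_m)<1\}$.

Call a round $t$ \emph{active} if $t\in I_m$ and $|\tau_t-m|<\frac12$. In every other round before $t_m$, both $\sigma$ and $\sigma'$ vanish. We show that on $\mathcal E$, a bounded change of the bump coefficients reproduces $\sigma$ and $\sigma'$ in all rounds before $t_m$.

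\emph{A separate bump for each active round.} Call an active round $t$ \emph{isolated at scale $s$} if no other round $t'<t_m$ has both $|\tau_t-\tau_{t'}|\le8s$ and $|z_t-z_{t'}|\le8s$. If such a $t'$ exists, then the later of the two rounds lies in $I_m$, and the earlier has its clock within $9s$ of $m$. The pair is therefore counted at scale $s$ in $Z_m(I_m)$.

On $\mathcal E$, every active round is thus isolated at scale one. Let $s_t$ be the largest scale in $S$ at which $t$ is isolated. Either $s_t=r$, or $t$ belongs to a pair counted at scale $2s_t$. Since each pair has two members,
\begin{align}
\sum_{t\text{ active}}s_t^{-2}\le8Z_m(I_m)<8 .
\label{eq:energy}
\end{align}
For each active $t$, choose a bump of scale $s=s_t$ with $|\hat\tau-\tau_t|\le s/2$ and $|\hat z-z_t|\le s/2$. In round $t$ its cutoff factors equal one and are locally constant. In every other round before $t_m$ it vanishes together with its gradient. In particular, different active rounds receive different bumps.

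\emph{Matching the signal.} At the query of round $t$, the gradient of $\sigma$ in $(\tau,a,y)$ has the form $(v_\tau,J(a)v_a,J(y)v_y)$, and its other blocks are zero. The quantities $|\sigma|,|v_\tau|,\|v_a\|,\|v_y\|$ are bounded by an absolute constant. Give the chosen bump the coefficient $(\eta_0,\eta_\tau,\eta_a,\eta_y)$ with
\begin{gather*}
\eta_\tau=\frac{v_\tau}s,\qquad\eta_a=\frac{J(a/s)^{-1}J(a)v_a}s,\qquad\eta_y=\frac{J(y/s)^{-1}J(y)v_y}s,\\
\eta_0=\frac\sigma{s^2}-\eta_\tau\frac{\tau_t-\hat\tau}s-\langle\eta_a,\rho(a/s)\rangle-\langle\eta_y,\rho(y/s)\rangle .
\end{gather*}
By Eq.~\eqref{eq:bump}, the bump then has the same value and gradient as $\sigma$ in round $t$. By Eq.~\eqref{eq:J}, its coefficient has norm $O(1/s_t)$. Give all other bumps the coefficient zero. Eq.~\eqref{eq:energy} shows that the full vector $\eta$ satisfies $\|\eta\|^2\le C_0$, for an absolute constant $C_0$ that does not depend on $D$.

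\emph{Change of measure.} Condition on $u_1,\dots,u_M$, on the data and on the algorithm's seed. After subtracting the contribution of $H^0$, the coordinates of the answers are measurements of the bump coefficients as in Lemma~\ref{lem:gauss}. That lemma, followed by Jensen's inequality to remove the conditioning, gives
\[
\Prob_1(\mathcal E)\le e^{C_0/2}\,\Prob_0\{t_m\le N+1\}^{1/2}.
\]
If the run with $\theta=0$ is continued without stopping, its queries are independent of $u_m,\dots,u_M$. For a uniform unit vector $u\in\R^D$ and a fixed $v$ with $\|v\|\le1$, the spherical cap bound \cite{ball} states that $\Prob\{\langle u,v\rangle>\frac14\}\le e^{-D/32}$. Hence
\[
\Prob_0\{t_m\le N+1\}\le3M(N+1)e^{-D/32}.
\]
Since $M\le e^\ell$ and $N\le Mr^2\le e^{3\ell}$, the claim follows once $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Let $\mathcal G$ be the event that $t_M\le N+1$ and $Z_m(I_m)\ge1$ for all $m$. The times $t_m$ are nondecreasing, so Lemma~\ref{lem:mask} gives $\Prob\{t_M\le N+1\}\le\frac18+\Prob(\mathcal G)$.

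Whether $t\in I_m$ can depend on $z_t$. For $m\ge2$ we therefore pass to
\[
I_m^+:=\{1\le t\le N:\ t_{m-2}<t\le t_m\},
\]
where membership of $t$ is decided before $z_t$ is drawn. On $\mathcal G$ all phases are nonempty, so $t_{m-2}<t_{m-1}$. Hence $I_m\subseteq I_m^+$ and $Z_m(I_m^+)\ge1$.

Put $K:=c_0r^2/\sqrt{|S|}$, with $c_0>0$ to be chosen. Call $m\in\{2,\dots,M\}$ \emph{light} if
\[
|I_m^+|\le K\qquad\text{and}\qquad\#\{t\le N:\ |\tau_t-m|\le9s\}\le Ks\quad\text{for all }s\in S .
\]
Each round lies in at most two of the sets $I_m^+$, and its clock is within $9s$ of at most $19s$ integers. So at most $(2+19|S|)N/K$ indices in $\{2,\dots,M\}$ fail to be light. As $|S|\le C\ell$, this is at most $M/4$ when $c$ is small enough in terms of $c_0$ and $p$. Since $M\ge4$, every run has at least $M/2$ light indices. Consequently,
\begin{align}
\frac M2\,\Prob(\mathcal G)\le\sum_{m=2}^M\E\big[Z_m(I_m^+)\,\mathbf 1\{m\text{ is light}\}\big].
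\label{eq:light}
\end{align}

Fix $m$ and $s$. Call round $t$ \emph{eligible} if it is among the first $\lfloor K\rfloor$ rounds of $I_m^+$ and at most $Ks$ earlier rounds have their clock within $9s$ of $m$. Eligibility is decided before $z_t$ is drawn. There are at most $K$ eligible rounds, and if $m$ is light, all rounds of $I_m^+$ are eligible.

By translation invariance, each half-open unit cube of the torus has probability $\Lambda^{-p}$. A ball of radius $8s$ thus has probability at most $(17s/\Lambda)^p$. Given the past, an eligible round $t$ therefore contributes at most $Ks(17s/\Lambda)^p$ pairs $(t',t)$ in expectation to the count at scale $s$ in Eq.~\eqref{eq:Z}. Summing over rounds and scales, and using $s^{p-1}\le r^{p-1}\le\Lambda^p/r^4$, we find
\[
\E\big[Z_m(I_m^+)\,\mathbf 1\{m\text{ is light}\}\big]
\le\frac K{r^2}+17^pK^2\sum_{s\in S}\frac{s^{p-1}}{\Lambda^p}
\le c_0+17^pc_0^2 .
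\]
Choose $c_0$ so that the right side is at most $\frac1{16}$. Then Eq.~\eqref{eq:light} gives $\Prob(\mathcal G)\le\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B$ be as in Lemma~\ref{lem:noise}, and let $C_3\ge1$ be a constant with $H(0)-\inf H\le C_3M$. Put $M:=\lfloor L\Delta/(C_3B\epsilon^2)\rfloor$. Let $\Lambda$ be the largest power of two not exceeding $G/(B\epsilon)$, and $r$ the largest power of two not exceeding $\Lambda^{p/(p+3)}$. The assumptions $\epsilon\le cG\ell^{-3/2}$ and $G^2\le L\Delta$ ensure $M\ge4$ and Eq.~\eqref{eq:parameters}. For both kinds of distribution in the theorem, the law of $\Lambda z$ on the torus is invariant under integer translations. For the grid, this is because $\Lambda$ divides $n^{1/p}$. Define
\[
f_z(w):=\frac{B\epsilon^2}L\,F_{\Lambda z}\Big(\frac{Lw}{B\epsilon}\Big).
\]
On the event of Lemma~\ref{lem:noise}, the gradient is $L$-Lipschitz in $w$ and $\epsilon B\Lambda$-Lipschitz in $z$, where $\epsilon B\Lambda\le G$. The initial gap is at most $C_3MB\epsilon^2/L\le\Delta$. So the instance satisfies \eqref{eq:problem} with probability at least $\frac34$. Its dimension is $1+(M+2)D\le CL\Delta/\epsilon^2$. Moreover,
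\[
Mr^2\ell^{-3/2}\ge c\,\frac{L\Delta}{\epsilon^2\ell^{3/2}}\Big(\frac G{\epsilon\ell^{3/2}}\Big)^{\frac{2p}{p+3}}\ell^{-3/2}\ge c\,\frac{N^*}{\ell^6},
\]
so Lemma~\ref{lem:crowd} applies to the given budget.

We have $f'(w)=\epsilon H'(Lw/(B\epsilon))$. By Lemma~\ref{lem:chain}, a successful output hits $M$. Averaged over the random instance, the algorithm therefore succeeds with probability at most $\frac14$. Conditioned on the instance satisfying \eqref{eq:problem}, this probability is at most $\frac13$. Some fixed instance of \eqref{eq:problem} then has success probability at most $\frac13$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bound is Theorem~\ref{thm:lower}, since $2+\frac{2p}{p+3}=\frac{4p+6}{p+3}$. For the upper bounds, apply Corollary~\ref{cor:saga} or Theorem~\ref{thm:svrg} with $\epsilon/3$ in place of $\epsilon$ and use Markov's inequality. On the grids of Theorem~\ref{thm:lower} the cells are equally likely, because $2^j$ divides $n^{1/p}$ when $\epsilon$ is small.
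\end{proof}

\end{document}
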